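\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
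\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tloc}{\mathcal{T}_{\rm loc}}
\newcommand{\SN}{\mathsf{S}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Sec}{Sec}
\DeclareMathOperator{\slope}{sl}

\title{\Large\bfseries The Deterministic Query Complexity of Goldstein Stationarity\\ up to Polynomial Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{Abstract.}
We determine, up to polynomial factors, how many oracle calls a deterministic algorithm needs to find a $(\delta,\epsilon)$-Goldstein stationary point of an $L$-Lipschitz function on $\RR^d$, whenever the bound on the initial gap exceeds $\delta\min\{L,2\epsilon\}$. At every accuracy $\epsilon<L$, the answer is $(L/\epsilon)^{d/2}$ for function values and $\max\{1,L^2/\epsilon^2-1\}^{d/4}$ for a first-order or local oracle. At $\epsilon=L/\sqrt2$, the latter complexity is $\Theta(d)$. Behind the two formulas is a characterization valid for every norm: the complexity is governed by the smallest point set whose secants approximate all possible descent directions. For the maximum norm and noninteger $L/\epsilon$, this gives $\lceil L/\epsilon\rceil^{d/2}$ for all three oracles. The main ingredient is an algorithm that tests all $N^2$ differences of $N$ given points with $O(N)$ function values, where the constant does not depend on the dimension.

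\medskip
\noindent\textbf{Key words.}
Goldstein stationarity, deterministic oracle complexity, affine approximation of Lipschitz functions, covering numbers

\medskip
\noindent\textbf{MSC codes.} 90C60, 90C56, 68Q25, 52C17\par}

\section{Introduction}
\label{sec:intro}

Objectives built from maxima, absolute values, and rectified linear units are usually neither convex nor differentiable. Often a Lipschitz bound is all that is known about them, and then a point with a small subgradient cannot be found, or even approached, at reasonable cost \cite{Zhang,KS22}. The standard substitute goes back to Goldstein \cite{Goldstein}. It asks for a point at which the subgradients collected from a ball of radius $\delta$ have a convex combination of norm at most $\epsilon$.

Randomized first-order methods reach this target with $\widetilde O(\delta^{-1}\epsilon^{-3})$ calls in any dimension \cite{Zhang,Davis,TZS}. Deterministic methods admit no dimension-free bound \cite{Jordan,TianSo}, and Jordan et al.\ \cite{Jordan} asked whether they admit a polynomial one. Ding and Yuan \cite{DY} and Kornowski \cite{KorExp} independently showed that they do not. Let $L$ bound the Lipschitz constant, let $\Delta$ bound the initial gap, and put $\theta=\epsilon/L$. For $\delta<\Delta/L$, their lower bounds are of order
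\[
\Bigl(\frac{1-\theta}{2\theta}\Bigr)^{(d-2)/2}\quad(\theta<1/3)
\qquad\text{and}\qquad
\Bigl(\frac1{32\theta}\Bigr)^{d/2}\quad(\theta<1/32),
\]
respectively. Ding and Yuan also give an algorithm that scans up to $(1+4/\theta)^d$ directions per step, and a dimension-free first-order algorithm for $\theta>1/\sqrt2$. They leave open the exponential base, the joint dependence on dimension and accuracy, and the range $1/3\le\theta\le1/\sqrt2$.

The gap between these bounds has a structural source. A direction search compares each trial point with the current iterate, so $T$ queries test $T$ directions. A resisting oracle must keep every \emph{pair} of queries consistent, so it has to guard against about $T^2$ directions. It is not evident that an algorithm can profit from the extra pairs, since a decrease from one trial point to another gives no progress when both lie above the current value. We show that all pairs can be put to use, at every accuracy and with only polynomial overhead.

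\subsection{Contributions}

Suppose that $\Delta>\delta\min\{L,2\epsilon\}$. Theorem~\ref{thm:euclid} shows that, up to a factor polynomial in $d$, $L/\epsilon$, and $\Delta/(\delta L)$, the deterministic query complexity equals
\[
\Bigl(\frac L\epsilon\Bigr)^{d/2}\quad\text{with function values},
\qquad
\max\Bigl\{1,\frac{L^2}{\epsilon^2}-1\Bigr\}^{d/4}\quad\text{with a first-order or local oracle}.
\]
The polynomial has absolute degree, and the result holds simultaneously for all $d\ge3$ and $0<\epsilon<L$. In particular, it gives the exact exponential base at each fixed accuracy. At $\epsilon=L/8$, for example, the base for the local oracle was placed between $\sqrt{7/2}\approx1.87$ and $33$ in \cite{DY}. It is $63^{1/4}\approx2.82$.

Theorem~\ref{thm:norm} treats an arbitrary norm. It identifies the complexity with a purely geometric quantity, which we call the secant number, up to polynomial factors and an inverse-polynomial change in accuracy. For the maximum norm, the resulting base is a step function of the accuracy, and derivatives do not lower it (Corollary~\ref{cor:max}).

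Since the Euclidean bounds are uniform, they also resolve the transition at $\theta=1/\sqrt2$. Polynomially many first-order calls suffice exactly when $\theta\ge1/\sqrt2-O(d^{-1}\log d)$ (Corollary~\ref{cor:rates}). At the transition point itself, the complexity is $\Theta(d)$ (Theorem~\ref{thm:critical}).

The main new tool is Proposition~\ref{prop:test}. Given $N$ points and a tolerance $\eta$, it uses $O(\eta^{-5}N)$ function values either to decrease the objective or to rule out every difference of the $N$ points as a direction of uniform descent.

\subsection{Related work}

\paragraph{Deterministic lower bounds.}
Our lower bounds follow the resisting-oracle scheme of Ding and Yuan \cite{DY}, which builds on \cite{Jordan,TianSo}. All queries receive the same value and gradient, and a hidden direction is chosen afterward by a union bound over pairs. We replace their penalty construction by a McShane-type extension \cite{McShane}, which loses nothing in the Lipschitz constant. A different truncation enlarges the admissible range of $\delta$. Exponential lower bounds for constrained problems appear in \cite{DYcon}.

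\paragraph{Randomization and additional structure.}
Kornowski \cite{KorTight} shows that the rate $\delta^{-1}\epsilon^{-3}$ is optimal for zero-respecting algorithms, including randomized ones. With function values, randomization gives a bound linear in $d$ \cite{KS24}. Deterministic dimension-free bounds are known for smooth objectives \cite{Jordan} and under a bound on a nonconvexity modulus \cite{KongLewis}. Our algorithms use no structure beyond Lipschitz continuity. The averaging step in Section~\ref{sec:test} is of the kind used by Blackwell \cite{Blackwell} and, for Goldstein stationarity, by Zhang et al.\ \cite{Zhang}.

\paragraph{Affine approximation of Lipschitz functions.}
A Lipschitz function on a Hilbert space is differentiable wherever a directional derivative attains the Lipschitz constant; see Fitzpatrick \cite{Fitzpatrick}. Almost maximal slopes underlie the differentiability theorem and mean value estimate of Preiss \cite{Preiss}, as well as the uniform affine approximation theorem of Bates et al.\ \cite{BJLPS}. Quantitative results for vector-valued maps are given in \cite{HLN}. Lemma~\ref{lem:linearize} takes its geometric idea from this literature. We turn that idea into a finite search by asking for affine behavior on a prescribed finite set only.

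\paragraph{Organization.}
Section~\ref{sec:model} fixes the model and states the results. Section~\ref{sec:linear} develops the simultaneous test, and Section~\ref{sec:upper} derives the upper bounds from it. Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:critical} treats the accuracy $L/\sqrt2$, and Section~\ref{sec:discussion} describes what remains open.

\section{Problem formulation and complexity bounds}
\label{sec:model}

\subsection{Notation and preliminaries}

The symbol $\norm{\cdot}$ denotes the Euclidean norm, $\BB_r(\bx)$ a closed Euclidean ball, and $\be_1$ the first coordinate vector. The letter $C$ stands for an absolute constant that may change from line to line. The optimization problem is posed in a norm $\norm{\cdot}_X$ on $\RR^d$, with dual norm $\norm{\cdot}_{X^*}$. By John's theorem \cite{John}, after a linear change of variables we may assume
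\begin{equation}
\norm{\bx}_X\le\norm{\bx}\le\sqrt d\,\norm{\bx}_X\qquad(\bx\in\RR^d).
\label{eq:john}
\end{equation}
The \emph{Euclidean case} is $\norm{\cdot}_X=\norm{\cdot}$.

Let $f$ be $L$-Lipschitz for $\norm{\cdot}_X$. Its Clarke subdifferential $\partial f(\bx)$ consists of the vectors $\bxi$ such that
\begin{equation}
\ip{\bxi}{\bv}\le\limsup_{\by\to\bx,\ t\downarrow0}\frac{f(\by+t\bv)-f(\by)}t
\qquad\text{for all }\bv\in\RR^d.
\label{eq:clarke}
\end{equation}
Each such vector has $\norm{\bxi}_{X^*}\le L$. Lebourg's mean value theorem \cite[Theorem~2.3.7]{Clarke} states that $f(\by')-f(\by)=\ip{\bxi}{\by'-\by}$ for some subgradient $\bxi$ at a point of the segment $[\by,\by']$. The Goldstein subdifferential
\[
\partial_\delta f(\bx)=\conv\bigcup_{\norm{\by-\bx}_X\le\delta}\partial f(\by)
\]
is compact, because $\partial f$ is bounded and has a closed graph. The point $\bx$ is \emph{$(\delta,\epsilon)$-Goldstein stationary}, or simply \emph{stationary}, if $\norm{\bxi}_{X^*}\le\epsilon$ for some $\bxi\in\partial_\delta f(\bx)$.

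We call $\bu$ a \emph{witness} at $\bx$ if
\begin{equation}
\norm{\bu}_X=1,\qquad \ip{\bxi}{\bu}>\epsilon\quad\text{for all }\bxi\in\partial_\delta f(\bx).
\label{eq:witness}
\end{equation}
A point is nonstationary if and only if it has a witness. Indeed, a witness excludes stationarity by the definition of the dual norm. Conversely, one obtains a witness by strictly separating $\partial_\delta f(\bx)$ from the dual ball of radius $\epsilon$.

\subsection{Oracles and query counts}

An objective is \emph{admissible} if it is $L$-Lipschitz for $\norm{\cdot}_X$ and $f(\bx_0)-\inf f\le\Delta$, where $\bx_0$ is a given initial point. We consider three oracles. At a query $\bq$, the \emph{value oracle} returns $f(\bq)$. The \emph{first-order oracle} also returns an arbitrary element of $\partial f(\bq)$. The \emph{local oracle} \cite{TianSo,DY} returns the germ of $f$ at $\bq$, that is, the function up to agreement on an unspecified neighborhood of $\bq$.

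Calls are counted as in \cite{DY}. The first call is at $\bx_0$, later calls may be anywhere, and the output may be a point that was never queried. Arithmetic is exact, and computation between calls is free. An algorithm is designed for given $d,L,\Delta,\delta,\epsilon$ and a given norm, so it may store finite point sets that depend on these data.

Let $\T_0$, $\T_1$, and $\Tloc$ be the least worst-case numbers of calls to the three oracles with which a deterministic algorithm returns a stationary point of every admissible objective. Then $\Tloc\le\T_1\le\T_0$. Throughout,
\[
\theta=\frac\epsilon L\in(0,1),\qquad \Gamma=1+\frac{\Delta}{\delta L}.
\]
The upper bounds hold for all $\Delta,\delta>0$. The lower bounds assume
\begin{equation}
\Delta>\delta\min\{L,2\epsilon\}.
\label{eq:gap}
\end{equation}
Some condition of this kind is necessary. A witness $\bu$ at $\bx_0$ gives $f(\bx_0-\delta\bu)<f(\bx_0)-\delta\epsilon$, so $\bx_0$ is already stationary when $\Delta\le\delta\epsilon$.

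\subsection{Main theorems}

\begin{theorem}[Euclidean complexity at every accuracy]
\label{thm:euclid}
In the Euclidean case, let $d\ge3$, assume \eqref{eq:gap}, and put
\[
\beta_0=\frac1\theta,\qquad \beta_1=\max\Bigl\{1,\frac{\sqrt{1-\theta^2}}\theta\Bigr\}.
\]
Then
\begin{align}
\beta_0^{(d-1)/2}&\le\T_0\le C\,\Gamma\,d^9\theta^{-6}\,\beta_0^{d/2},
\label{eq:main0}\\
\beta_1^{(d-2)/2}&\le\Tloc\le\T_1\le C\,\Gamma\,d^9\theta^{-6}\,\beta_1^{d/2}.
\label{eq:main1}
\end{align}
\end{theorem}

For a general norm, the closed forms are replaced by a covering quantity. Given a finite set $Q\subset\RR^d$, let
\[
\Sec(Q)=\{\lambda(\bq-\bq'):\ \bq,\bq'\in Q,\ \lambda\in\RR\}.
\]
We say that $Q$ \emph{$\theta$-covers} a set $U$ if every $\bu\in U$ has $\norm{\bu-\bw}_X\le\theta$ for some $\bw\in\Sec(Q)$. Let $s(U,\theta)$ be the least cardinality of such a set $Q$. Writing
\[
U_0=\{\bu:\norm{\bu}_X=1\},\qquad U_{\bg,\theta}=\{\bu\in U_0:\ip{\bg}{\bu}>\theta\},
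\]
we define the \emph{secant numbers}
\[
\SN_0(\theta)=s(U_0,\theta),\qquad
\SN_1(\theta)=\max_{\norm{\bg}_{X^*}=1}s(U_{\bg,\theta},\theta).
\]
They satisfy $2\le\SN_1(\theta)\le\SN_0(\theta)<\infty$, since a $\theta$-net of $U_0$ together with the origin is a cover.

\begin{theorem}[Characterization in every norm]
\label{thm:norm}
For every norm on $\RR^d$ and every $0<\eta<\theta$, condition \eqref{eq:gap} implies
\begin{align*}
\SN_0(\theta)-1&\le\T_0\le C\,\Gamma\,d^{14}\eta^{-8}\,\SN_0(\theta-\eta),\\
\SN_1(\theta)-1&\le\Tloc\le\T_1\le C\,\Gamma\,d^{14}\eta^{-8}\,\SN_1(\theta-\eta).
\end{align*}
\end{theorem}

\begin{theorem}[Linear complexity at the critical accuracy]
\label{thm:critical}
In the Euclidean case, let $d\ge3$, $\epsilon=L/\sqrt2$, and $\Delta>\delta L$. Then
\[
d-1\le\Tloc\le\T_1\le256\,\Gamma d.
\]
\end{theorem}

\begin{corollary}[Exact bases and the critical window]
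\label{cor:rates}
Consider the Euclidean case with $L,\Delta,\delta$ fixed and $d\to\infty$.
\begin{enumerate}[(i)]
\item For every fixed $\epsilon\in(0,L)$ satisfying \eqref{eq:gap},
\[
\lim\T_0^{1/d}=\Bigl(\frac L\epsilon\Bigr)^{1/2},\qquad
\lim\Tloc^{1/d}=\lim\T_1^{1/d}=\max\Bigl\{1,\frac{L^2}{\epsilon^2}-1\Bigr\}^{1/4}.
\]
\item Let $\Delta>\delta L$ and $\theta=1/\sqrt2-\omega_d/d\in(0,1)$. Then $\Tloc$ is polynomially bounded in $d$ if and only if $\max\{\omega_d,0\}=O(\log d)$. If $\omega_d/\log d\to\infty$ and $\omega_d/d\to0$, then $\log\Tloc=(\sqrt2+o(1))\,\omega_d$. Both statements also hold for $\T_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows by taking $d$th roots in Theorem~\ref{thm:euclid}. As a function of $\theta$, $\log\beta_1$ is nonincreasing, vanishes on $[1/\sqrt2,1)$, and has left derivative $-2\sqrt2$ at $1/\sqrt2$. Thus $d\log\beta_1=O(\log d)$ is equivalent to $\max\{\omega_d,0\}=O(\log d)$. Moreover, $\frac d2\log\beta_1=(\sqrt2+o(1))\omega_d$ when $0<\omega_d=o(d)$. In both situations $\theta^{-6}$ stays bounded, so \eqref{eq:main1} gives (ii).
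\end{proof}

\begin{corollary}[Exact base for the maximum norm]
\label{cor:max}
Let $\norm{\cdot}_X=\norm{\cdot}_\infty$. Fix $L,\Delta,\delta,\epsilon$ satisfying \eqref{eq:gap}, with $L/\epsilon>1$ not an integer. Then each of $\T_0$, $\T_1$, and $\Tloc$ equals $\lceil L/\epsilon\rceil^{d/2}$ up to a factor polynomial in $d$.
\end{corollary}

\begin{proof}
Let $m=\lceil1/\theta\rceil\ge2$, so that $1/m<\theta<1/(m-1)$. Split $[-1,1]$ into $m$ equal intervals, and let $G$ be the set of their midpoints. Each point of $G^d$ is a difference of two points of
\[
\bigl(G^{\lceil d/2\rceil}\times\{\zero\}\bigr)\cup\bigl(\{\zero\}\times(-G)^{\lfloor d/2\rfloor}\bigr).
\]
Hence $\SN_0(1/m)\le2m^{\lceil d/2\rceil}$, and Theorem~\ref{thm:norm} with $\eta=\theta-1/m$ gives the upper bound.

Now let $H$ consist of $m$ equally spaced points from $-1$ to $1$. Their spacing exceeds $2\theta$, and $\{1\}\times H^{d-1}\subset U_{\be_1,\theta}$. Along a line, each coordinate is monotone, so the element of $H$ within distance $\theta$ of it changes at most $m-1$ times. A line therefore passes within distance $\theta$ of at most $dm$ points of $\{1\}\times H^{d-1}$. It follows that $\binom{\SN_1(\theta)}2dm\ge m^{d-1}$, and Theorem~\ref{thm:norm} gives the lower bound.
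\end{proof}

In the remaining proofs we divide the objective by $L$. Thus $L=1$, $\epsilon=\theta$, and $\Gamma=1+\Delta/\delta$.

\section{A simultaneous test of all differences}
\label{sec:linear}

In this section, $f$ is $1$-Lipschitz for the Euclidean norm, $0<\eta\le1$, and $S\subset\BB_1(\zero)$ is a nonempty finite set, called the \emph{pattern}. None of the estimates involves $d$.

\subsection{Overview of the argument}

To rule out $-\bw$ as a direction of uniform descent near $\bx$, it is enough to see one nearby segment in that direction along which $f$ fails to decrease. Querying a small copy $\bz+tS$ of the pattern exposes one segment for each difference $\ba-\bb$ of points of $S$. The objective, however, decides which of these segments descend, and a single copy may leave half of the differences unresolved.

Suppose that $f$ is almost affine on the copy, with linear part $\bg$. All $|S|^2$ increments are then described by this one vector. If several such copies have vectors $\bg$ whose average is almost zero, every difference is ruled out by at least one copy. The vectors $\bg$ need not be close to subgradients of $f$; they only have to fit the queried values.

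Almost affine copies are found by increasing a slope. Place a small copy at the midpoint of a segment. If no queried point forms a noticeably steeper segment with either endpoint, the values on the copy are squeezed between two nearly tangent cones, and hence are almost affine. Otherwise we pass to the steeper segment, which can happen only boundedly often. Adding a large linear term to $f$ beforehand steers the resulting vector $\bg$. This lets us drive the average toward zero unless we meet a descent step on the way.

\subsection{Search for an almost affine copy}

Fix a Euclidean unit vector $\be$ and set
\begin{equation}
R=\frac2\eta,\qquad\tau=\frac{\eta^2}6,\qquad\kappa=\frac{\eta^3}{48}.
\label{eq:params}
\end{equation}
Define the tilted function and its slopes by
\[
\Phi(\by)=f(\by)+R\ip{\be}{\by},\qquad
\slope(\bp,\bq)=\frac{\Phi(\bq)-\Phi(\bp)}{\norm{\bq-\bp}}.
\]

\begin{algorithm}[H]
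\caption{Linearization on a pattern}
\label{alg:linearize}
\begin{algorithmic}[1]
\REQUIRE $S$, $\eta$, $\bx$, $\be$, $r>0$, and the values $f(\bx)$ and $f(\bx+r\be)$.
\STATE Set $(\bp,\bq)\leftarrow(\bx,\bx+r\be)$.
\LOOP
\STATE Set $\bz=(\bp+\bq)/2$, $\ell=\norm{\bq-\bp}/2$, $\bv=(\bq-\bp)/(2\ell)$, and $t=\tau\ell$.
\STATE Set $m=\slope(\bp,\bq)$ and $\bg=m\bv-R\be$.
\STATE Set $S'=S\cup\{\pm\bg/\norm{\bg}\}$, or $S'=S$ if $\bg=\zero$. Query $f$ on $\bz+tS'$.
\IF{a pair $(\bp,\by)$ or $(\by,\bq)$ with $\by\in\bz+tS'$ has slope at least $m+\kappa$}
\STATE Replace $(\bp,\bq)$ by the first such pair.
\ELSE
\STATE Return $(\bz,t,\bg)$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Linearization with a mean value estimate]
\label{lem:linearize}
Algorithm~\ref{alg:linearize} stops after at most $97\eta^{-3}$ iterations, each making at most $|S|+2$ queries. Its output has the following properties:
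\begin{enumerate}[(i)]
\item $t>0$ and $\BB_t(\bz)\subset\BB_{2r}(\bx)$;
\item for all $\ba,\bb\in S$,
\begin{equation}
\bigl|f(\bz+t\ba)-f(\bz+t\bb)-t\ip{\bg}{\ba-\bb}\bigr|\le\eta t;
\label{eq:affine}
\end{equation}
\item $\norm{\bg}\le2$ and $\ip{\bg}{\be}\ge\sigma-\eta$, where $\sigma=(f(\bx+r\be)-f(\bx))/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $t<\ell$, the points of $\bz+tS'$ differ from $\bp$ and $\bq$, so all slopes are defined. The first slope is $R+\sigma\ge R-1$, and no slope exceeds $R+1$. There are therefore at most $2/\kappa=96\eta^{-3}$ replacements. At every iteration,
\begin{equation}
0<R+\sigma\le m\le R+1\le3/\eta.
\label{eq:m-range}
\end{equation}

\medskip
\noindent\emph{Location.}\enspace
A replacement multiplies $\ell$ by at most $(1+\tau)/2\le7/12$, and every point of the new segment is within distance $t$ of the old segment. The values of $t$ over all iterations sum to at most $\tau\cdot\frac r2\cdot\frac{12}5\le r/5$. Every point of the final ball $\BB_t(\bz)$ is thus within distance $r/5$ of $[\bx,\bx+r\be]$, which proves (i).

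\medskip
\noindent\emph{Affine approximation.}\enspace
Consider the last iteration, and let $\by=\bz+t\ba$ with $\ba\in S'$. We have $\by-\bp=\ell\bv+t\ba$ and $\bq-\by=\ell\bv-t\ba$. Both vectors have norm at most $2\ell$. The inequality $\norm{\bw}\le(\ell^2+\norm{\bw}^2)/(2\ell)$ gives the sharper estimates
\[
\norm{\by-\bp}\le\ell+t\ip{\bv}{\ba}+\frac{t^2}{2\ell},\qquad
\norm{\bq-\by}\le\ell-t\ip{\bv}{\ba}+\frac{t^2}{2\ell}.
\]
Both slopes are below $m+\kappa$, and $m>0$. With $E=mt^2/(2\ell)+2\kappa\ell$, it follows that
\[
\Phi(\by)-\Phi(\bp)\le m\ell+tm\ip{\bv}{\ba}+E,\qquad
\Phi(\bq)-\Phi(\by)\le m\ell-tm\ip{\bv}{\ba}+E.
\]
Put $c=\Phi(\bp)+m\ell=\Phi(\bq)-m\ell$. The two inequalities, together with \eqref{eq:params} and \eqref{eq:m-range}, yield
\[
\bigl|\Phi(\bz+t\ba)-c-tm\ip{\bv}{\ba}\bigr|\le E
=t\Bigl(\frac{m\tau}2+\frac{2\kappa}\tau\Bigr)\le\frac{\eta t}2.
\]
Comparing two points of $S'$ and subtracting the linear part of $\Phi$ proves \eqref{eq:affine} for all $\ba,\bb\in S'$.

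\medskip
\noindent\emph{Mean value estimate.}\enspace
If $\bg\ne\zero$, apply \eqref{eq:affine} to $\ba=-\bb=\bg/\norm{\bg}$. Since $f$ is $1$-Lipschitz, $2t\norm{\bg}\le2t+\eta t$. Hence $\norm{\bg}\le2$ in all cases. Finally, $\bg+R\be=m\bv$ and \eqref{eq:m-range} give
\[
\norm{\bg}^2+2R\ip{\bg}{\be}+R^2=m^2\ge R^2+2R\sigma.
\]
Therefore $\ip{\bg}{\be}\ge\sigma-2/R=\sigma-\eta$.
\end{proof}

\subsection{Balancing the linear parts}
\label{sec:test}

The next procedure always probes the direction opposite to the sum of the linear parts found so far.

\begin{algorithm}[H]
\caption{Descent or simultaneous certification}
\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE $S$, $\eta$, $\delta$, $\bx$, and the value $f(\bx)$.
\STATE Set $r=\delta/2$, $n=\lceil\eta^{-2}\rceil$, and $\bG_0=\zero$.
\FOR{$i=1,\ldots,n$}
\STATE Set $\be=-\bG_{i-1}/\norm{\bG_{i-1}}$, or $\be=\be_1$ if $\bG_{i-1}=\zero$. Query $f(\bx+r\be)$.
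\IF{$f(\bx+r\be)<f(\bx)-\eta r$}
\STATE Return the point $\bx+r\be$.
\ENDIF
\STATE Obtain $(\bz_i,t_i,\bg_i)$ from Algorithm~\ref{alg:linearize}, and set $\bG_i=\bG_{i-1}+\bg_i$.
\ENDFOR
\STATE Accept $\bx$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Testing quadratically many directions]
\label{prop:test}
Algorithm~\ref{alg:test} makes at most $600\eta^{-5}|S|$ value queries. It either returns a queried point whose value is below $f(\bx)-\eta\delta/2$, or accepts $\bx$. If it accepts, then for all $\ba,\bb\in S$ there are $\by\in\BB_\delta(\bx)$ and $\bxi\in\partial f(\by)$ with
\begin{equation}
\ip{\bxi}{\ba-\bb}\le9\eta.
\label{eq:certificate}
\end{equation}
\end{proposition}

\begin{proof}
There are at most $2\eta^{-2}$ iterations. Each makes at most $1+97\eta^{-3}(|S|+2)\le300\eta^{-3}|S|$ queries.

Suppose that $\bx$ is accepted. In each call of Algorithm~\ref{alg:linearize} we have $\sigma\ge-\eta$, so Lemma~\ref{lem:linearize}(iii) gives $\ip{\bg_i}{\bG_{i-1}}\le2\eta\norm{\bG_{i-1}}$. Consequently,
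\[
\norm{\bG_i}^2\le(\norm{\bG_{i-1}}+2\eta)^2+4.
\]
Since $(2\eta i+2\sqrt{i-1})^2+4\le(2\eta i+2\sqrt i)^2$, induction gives $\norm{\bG_i}\le2\eta i+2\sqrt i$. In particular, $\norm{\bG_n}\le4\eta n$.

Fix $\ba,\bb\in S$. Averaging \eqref{eq:affine} and using $\norm{\ba-\bb}\le2$, we obtain
\[
\frac1n\sum_{i=1}^n\frac{f(\bz_i+t_i\ba)-f(\bz_i+t_i\bb)}{t_i}
\le\eta+\frac{\ip{\bG_n}{\ba-\bb}}n\le9\eta.
\]
Some term of the sum is at most $9\eta$. The corresponding segment lies in $\BB_\delta(\bx)$ by Lemma~\ref{lem:linearize}(i), and Lebourg's theorem on that segment gives \eqref{eq:certificate}.
\end{proof}

\section{Deterministic upper bounds}
\label{sec:upper}

\subsection{Descent with a difference cover}

Acceptance by Algorithm~\ref{alg:test} implies stationarity once the differences of the pattern approximate every possible witness.

\begin{proposition}[From a pattern to an algorithm]
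\label{prop:descent}
Let $D\ge1$ and $0<\gamma<\theta$. Suppose that the oracle response at any point $\bx$ determines a nonempty set $S\subset\BB_D(\zero)$ of at most $N$ points such that every witness $\bu$ at $\bx$ satisfies
\begin{equation}
\norm{\bu-(\ba-\bb)}_X\le\theta-\gamma\qquad\text{for some }\ba,\bb\in S.
\label{eq:difference-cover}
\end{equation}
Then a deterministic algorithm finds a stationary point with at most $C\,\Gamma\,(D/\gamma)^6N$ calls.
\end{proposition}

\begin{proof}
By \eqref{eq:john}, the objective is $1$-Lipschitz for the Euclidean norm, and subgradients at points of $\BB_\delta(\bx)$ belong to $\partial_\delta f(\bx)$. Put $\eta=\gamma/(9D)$. Starting from $\bx_0$, run Algorithm~\ref{alg:test} at the current point with the pattern $S/D$. If it returns a point, move there and repeat. If it accepts, output the current point.

Suppose that an accepted point $\bx$ had a witness $\bu$. Choose $\ba,\bb$ by \eqref{eq:difference-cover}. Proposition~\ref{prop:test} supplies $\bxi\in\partial_\delta f(\bx)$ with $\ip{\bxi}{\ba-\bb}\le9\eta D=\gamma$. Then
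\[
\ip{\bxi}{\bu}\le\gamma+\norm{\bxi}_{X^*}(\theta-\gamma)\le\theta,
\]
contrary to \eqref{eq:witness}. The output is therefore stationary.

Each move lowers the value by more than $\eta\delta/2$. Hence Algorithm~\ref{alg:test} runs at most $1+2\Delta/(\eta\delta)$ times, at a cost of at most $600\eta^{-5}N$ calls per run.
\end{proof}

\subsection{Euclidean patterns}

We use Rogers' theorem on covering a ball by smaller balls \cite{Rogers}: for every $d$ and $0<\rho<1$, there is a set $A\subset\BB_1(\zero)$ with
\begin{equation}
\BB_1(\zero)\subset A+\BB_\rho(\zero),\qquad |A|\le Cd^{5/2}\rho^{-d}.
\label{eq:rogers}
\end{equation}
Rogers treats $d\ge9$, and the volume bound $(3/\rho)^d$ covers smaller $d$. Projecting the centers onto $\BB_1(\zero)$ preserves the covering property. We apply \eqref{eq:rogers} twice, the second time to the error left by the first, as in successive refinement \cite{EC}.

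\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:euclid}]
We first place all witnesses at $\bx$ in a known ball $\BB_{\theta\beta}(\bc)$. For the value oracle, take $\beta=\beta_0$ and $\bc=\zero$. For the first-order oracle, take $\beta=\beta_1$, and let $\bg$ be the subgradient returned at $\bx$. If $\bg=\zero$, there is no witness, and we put $\bc=\zero$. Otherwise put $\bc=\theta\bg/\norm{\bg}$. A witness has $\ip{\bg}{\bu}>\theta\ge\theta\norm{\bg}$, so
\[
\norm{\bu-\bc}^2=1-2\ip{\bc}{\bu}+\theta^2\le1-\theta^2\le(\theta\beta_1)^2.
\]
In all cases $\norm{\bc}\le1$ and $\theta\beta\le1$.

Let $\gamma=\theta/d$ and $\rho=\sqrt{(\theta-\gamma)/(\theta\beta)}<1$. With $A$ from \eqref{eq:rogers}, define
\[
S=(\bc+\theta\beta A)\cup(-\theta\beta\rho A)\subset\BB_2(\zero).
\]
The inclusion $\BB_1(\zero)\subset A+\rho A+\BB_{\rho^2}(\zero)$ shows that every point of $\BB_{\theta\beta}(\bc)$ is within distance $\theta\beta\rho^2=\theta-\gamma$ of $S-S$. Since $(1-1/d)^{-d/2}\le2$, we have $|S|\le Cd^{5/2}\beta^{d/2}$. Proposition~\ref{prop:descent} with $D=2$ now gives the upper bounds in \eqref{eq:main0} and \eqref{eq:main1}.
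\end{proof}

\subsection{Reduction to a single scale}

A set attaining a secant number may use pairs at widely different distances, whereas \eqref{eq:affine} controls only one scale. The next lemma removes this mismatch. Its proof combines two standard devices of computational geometry, nested nets \cite{HM} and shifted grids \cite{Chan}.

\begin{lemma}[A bounded pattern with almost the same secants]
\label{lem:single-scale}
Let $Q\subset\RR^d$ be finite with $|Q|\ge2$, and let $0<\zeta\le1$. There is a set $S\subset\BB_{6d^{3/2}}(\zero)$ with $|S|\le Cd\zeta^{-2}|Q|$ such that every $\bw\in\Sec(Q)\cap\BB_1(\zero)$ is within Euclidean distance $\zeta$ of $S-S$.
\end{lemma}

\begin{proof}
Let $m=\lceil\log_2(4/\zeta)\rceil\ge2$. Choose nested sets $Q_k\subset Q_{k+1}\subset Q$, $k\in\mathbb Z$, such that $Q_k$ is a maximal subset with pairwise distances at least $2^{-k}$. This can be done by starting from a singleton for very negative $k$ and extending it step by step. Let $P_k$ consist of the points of $Q_k$ that have a \emph{neighbor}, meaning another point of $Q_k$ within distance $2^{m+2-k}$.

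Distinct points of $Q_{k-m-4}$ are at least $2^{m+4-k}$ apart. They can neither be neighbors nor share a neighbor. Choosing a neighbor therefore maps $P_k\cap Q_{k-m-4}$ injectively into $Q_k\setminus Q_{k-m-4}$. Consequently,
\[
|P_k|\le2(|Q_k|-|Q_{k-m-4}|),\qquad\sum_{k\in\mathbb Z}|P_k|\le2(m+4)|Q|.
\]
Let $S_0$ be the union of the sets $\mu2^{k-m}P_k$ over all $k$ and all multiples $\mu\in[0,1]$ of $2^{-m}$. Then $|S_0|\le2(m+4)(2^m+1)|Q|\le C\zeta^{-2}|Q|$.

Let $\bw\in\BB_1(\zero)$ be a nonnegative multiple of $\bq-\bq'$, where $\bq\ne\bq'$ lie in $Q$. Choose $k$ with $1\le2^{k-m}\norm{\bq-\bq'}<2$. Then $\bw=\lambda2^{k-m}(\bq-\bq')$ with $\lambda\in[0,1]$. By maximality, there are $\bp,\bp'\in Q_k$ within distance $2^{-k}$ of $\bq,\bq'$, respectively. They satisfy $0<\norm{\bp-\bp'}\le2^{m+2-k}$, so both lie in $P_k$. Round $\lambda$ down to a multiple $\mu$ of $2^{-m}$. The points $\ba=\mu2^{k-m}\bp$ and $\bb=\mu2^{k-m}\bp'$ belong to $S_0$, and
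\[
\norm{\bw-(\ba-\bb)}\le2^{1-m}+2^{1-m}\le\zeta,\qquad\norm{\ba-\bb}\le2.
\]

It remains to bound the diameter. For $i=0,\ldots,d$, let $\pi_i$ add $3i$ to every coordinate and reduce the result modulo $3(d+1)$ into $[0,3(d+1))$. The $j$th coordinates of $\pi_i(\ba)-\pi_i(\bb)$ and $\ba-\bb$ can differ only if the closed interval between $a_j$ and $b_j$ contains a number congruent to $-3i$. This interval has length at most $2$, so it excludes at most one $i$. As there are $d$ coordinates and $d+1$ choices, some $\pi_i$ preserves $\ba-\bb$. Thus $S=\bigcup_i\pi_i(S_0)$ has the required properties.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:norm}]
For the value oracle, let $Q$ be a smallest set that $(\theta-\eta)$-covers $U_0$. For the first-order oracle, fix a finite $\eta$-net of the dual unit sphere. If the subgradient $\bg$ returned at $\bx$ is nonzero, choose a net point $\bg'$ with $\norm{\bg'-\bg/\norm{\bg}_{X^*}}_{X^*}\le\eta$. If $\bg=\zero$, choose any net point. Every witness at $\bx$ lies in $U_{\bg',\theta-\eta}$, and we let $Q$ be a smallest set that $(\theta-\eta)$-covers $U_{\bg',\theta-\eta}$. In the two cases, $|Q|$ is at most $\SN_0(\theta-\eta)$ and $\SN_1(\theta-\eta)$, respectively.

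For each witness $\bu$, some $\bw\in\Sec(Q)$ has $\norm{\bu-\bw}_X\le\theta-\eta$. By \eqref{eq:john}, $\norm{\bw}\le2\sqrt d$. Apply Lemma~\ref{lem:single-scale} with $\zeta=\eta/(4\sqrt d)$, and dilate the resulting set by $2\sqrt d$. This gives $S\subset\BB_{12d^2}(\zero)$ with $|S|\le Cd^2\eta^{-2}|Q|$, for which \eqref{eq:difference-cover} holds with $\gamma=\eta/2$. Proposition~\ref{prop:descent} bounds the number of calls by $C\,\Gamma\,d^{14}\eta^{-8}|Q|$.
\end{proof}

\section{Matching lower bounds}
\label{sec:lower}

We now show that a candidate direction which is not approximated by a secant of the query set can be made a witness at the output.

\subsection{Interpolation with a prescribed descent direction}

For $\bu\in U_0$ and $0<\vartheta<1$, define
\begin{equation}
h(\bw)=\min_{\lambda\ge0}\bigl\{\norm{\bw+\lambda\bu}_X-\lambda\vartheta\bigr\}.
\label{eq:h}
\end{equation}
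The minimization can be restricted to $\lambda\le2\norm{\bw}_X/(1-\vartheta)$. The minimum is therefore attained, and it depends continuously on $(\bw,\bu,\vartheta)$.

\begin{lemma}[Extension of affine germs]
\label{lem:extension}
Let $\norm{\bg}_{X^*}\le1$ and $\ip{\bg}{\bu}\ge\vartheta$. Let finitely many distinct points $\bq_i$ and numbers $c_i$ satisfy
\begin{equation}
c_i-c_j<h(\bq_i-\bq_j)\qquad(i\ne j).
\label{eq:strict}
\end{equation}
There is a function $F$, $1$-Lipschitz for $\norm{\cdot}_X$, that equals $c_i+\ip{\bg}{\bx-\bq_i}$ near each $\bq_i$ and satisfies
\begin{equation}
F(\bx-t\bu)\le F(\bx)-\vartheta t\qquad(\bx\in\RR^d,\ t\ge0).
\label{eq:monotone}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:h} and the triangle inequality, $h$ is subadditive. The choices $\lambda=0$ and $\lambda=t$ give $h(\bw)\le\norm{\bw}_X$ and $h(-t\bu)\le-\vartheta t$. The assumptions on $\bg$ give $h(\bw)\ge\ip{\bg}{\bw}$. In particular, $h(\zero)=0$.

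Let $K$ be a union of small disjoint closed balls centered at the $\bq_i$, and put $\varphi(\by)=c_i+\ip{\bg}{\by-\bq_i}$ on the $i$th ball. Then
\[
\varphi(\by)-\varphi(\by')\le h(\by-\by')\qquad(\by,\by'\in K).
\]
Within one ball, this follows from $h\ge\ip{\bg}{\cdot}$. For different balls, it follows from \eqref{eq:strict} and continuity, once the radii are small enough. Hence
\[
F(\bx)=\min_{\by\in K}\{\varphi(\by)+h(\bx-\by)\}
\]
agrees with $\varphi$ on $K$. Subadditivity gives $F(\bx)-F(\bx')\le h(\bx-\bx')$ for all $\bx,\bx'$, which implies both the Lipschitz bound and \eqref{eq:monotone}.
\end{proof}

\subsection{A resisting oracle}
\label{sec:resisting}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:norm}]
For the value oracle, let $U=U_0$ and answer every query with $0$. For the local oracle, fix $\bg$ attaining the maximum in $\SN_1(\theta)$, let $U=U_{\bg,\theta}$, and answer a query at $\bq$ with the germ of $\bx\mapsto\ip{\bg}{\bx-\bq}$.

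Suppose that an algorithm always succeeds within $T$ calls, where $T+1<s(U,\theta)$. Run it with these answers for at most $T$ calls. Let $\widehat\bx$ be its output, or put $\widehat\bx=\bx_0$ if it does not return within this budget. Let $Q$ consist of $\widehat\bx$ and the answered queries. Since $|Q|\le T+1$, some $\bu\in U$ has distance greater than $\theta$, in the norm of $X$, from the closed set $\Sec(Q)$.

Choose $\bu^*$ with $\norm{\bu^*}_{X^*}=\ip{\bu^*}{\bu}=1$. For the value oracle, set $\bg=\bu^*$. For all $\vartheta\in(\theta,1)$ close enough to $\theta$,
\[
\ip{\bg}{\bu}\ge\vartheta,\qquad\norm{\bu-\bw}_X>\vartheta\quad(\bw\in\Sec(Q)).
\]
Let $\bw$ be a difference of distinct points of $Q$. The expression minimized in \eqref{eq:h} is $\norm{\bw}_X>0$ at $\lambda=0$, and it is $\lambda(\norm{\bu+\bw/\lambda}_X-\vartheta)>0$ for $\lambda>0$. Thus $h(\bw)>0$, and Lemma~\ref{lem:extension} applies to $Q$ with all $c_i=0$. Let $F$ be the resulting function. We make it bounded below in one of two ways, according to \eqref{eq:gap}.

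\medskip
\noindent\emph{(i) The case $\Delta>\delta$.}\enspace
Put $f=\max\{F,-\Delta\}$. Since $F(\widehat\bx)=0$, we have $f=F$ on a neighborhood of the closed $\delta$-ball of $X$ around $\widehat\bx$.

\medskip
\noindent\emph{(ii) The case $\Delta>2\delta\theta$.}\enspace
Take $\vartheta$ so close to $\theta$ that there is a number $a$ with $\delta\vartheta<a<\Delta/2$. Put $f=\max\{F,b\}$, where
\[
b(\bx)=-\frac\Delta2+\max\bigl\{-a,\min\{a,\vartheta\ip{\bu^*}{\bx-\widehat\bx}\}\bigr\}.
\]
The function $b$ is $1$-Lipschitz and takes values in $(-\Delta,0)$. On a neighborhood of the closed $\delta$-ball around $\widehat\bx$, it is affine and decreases at rate $\vartheta$ along $-\bu$.

\medskip
In either case, $f$ is $1$-Lipschitz, $f\ge-\Delta$, and $f=F$ near every point of $Q$. Hence $f(\bx_0)=0$, the objective is admissible, and all answers given were correct for it. On a neighborhood of the closed $\delta$-ball around $\widehat\bx$, the function $f$ decreases at rate at least $\vartheta$ along $-\bu$. Taking $\bv=-\bu$ in \eqref{eq:clarke} gives $\ip{\bxi}{\bu}\ge\vartheta$ for all $\bxi\in\partial_\delta f(\widehat\bx)$, so $\bu$ is a witness at $\widehat\bx$.

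Being deterministic, the algorithm repeats the same run on $f$. It either returns the nonstationary point $\widehat\bx$ or does not return within $T$ calls. This contradiction proves $T\ge s(U,\theta)-1$.
\end{proof}

\subsection{Counting Euclidean secants}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:euclid}]
Let $\bv$ be uniform on the unit sphere of $\RR^k$, $k\ge2$. Its distance $Y$ from a fixed line through the origin has density proportional to $y^{k-2}(1-y^2)^{-1/2}$ on $(0,1)$. For $0<\rho<1$, a change of variables gives
\begin{equation}
\PP(Y\le\rho)
=\rho^{k-1}\,\frac{\int_0^1y^{k-2}(1-\rho^2y^2)^{-1/2}\,\mathrm dy}{\int_0^1y^{k-2}(1-y^2)^{-1/2}\,\mathrm dy}
\le\rho^{k-1}.
\label{eq:cap}
\end{equation}
If $|Q|=n\ge2$, then $\Sec(Q)$ is a union of at most $\binom n2\le(n-1)^2$ lines. A union bound with $k=d$ and $\rho=\theta$ therefore yields $(\SN_0(\theta)-1)^2\ge\beta_0^{d-1}$.

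For \eqref{eq:main1}, we may assume $\theta<1/\sqrt2$, since otherwise $\beta_1=1$. Take $\alpha>\theta$ such that $\alpha'=\sqrt{1-\alpha^2}>\theta$. Let $\bv$ be uniform on the unit sphere of $\be_1^\perp$, and put $\bu=\alpha\be_1+\alpha'\bv\in U_{\be_1,\theta}$. If $\bu$ is within distance $\theta$ of a line through the origin, then $\bv$ is within distance $\theta/\alpha'<1$ of the projection of that line onto $\be_1^\perp$. This is impossible if the projection is $\{\zero\}$. Otherwise it has probability at most $(\theta/\alpha')^{d-2}$ by \eqref{eq:cap}. Thus $(\SN_1(\theta)-1)^2\ge(\alpha'/\theta)^{d-2}$, and letting $\alpha\downarrow\theta$ gives $(\SN_1(\theta)-1)^2\ge\beta_1^{d-2}$. Both lower bounds now follow from Theorem~\ref{thm:norm}.
\end{proof}

\section{The critical accuracy}
\label{sec:critical}

This section proves Theorem~\ref{thm:critical}. The norm is Euclidean and $\theta=1/\sqrt2$.

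\subsection{A first-order method with linear dimension dependence}

The method begins with the normalized subgradient step used by Ding and Yuan \cite{DY} for coarse accuracy. At $\theta=1/\sqrt2$, an insufficient decrease no longer certifies stationarity. It does, however, force the values near the midpoint of the step to reveal a much better direction.

\begin{algorithm}[H]
\caption{Descent at the critical accuracy}
\label{alg:critical}
\begin{algorithmic}[1]
\STATE Set $\sigma=1/(256d)$, $t=\delta\sqrt\sigma$, and $\bx\leftarrow\bx_0$. Query $\bx_0$.
\LOOP
\STATE Let $\bg$ be the subgradient received at $\bx$. If $\norm{\bg}\le\theta$, return $\bx$.
\STATE Set $\be=\bg/\norm{\bg}$ and query $\bx'=\bx-\delta\be$.
\IF{$f(\bx')\le f(\bx)-\sigma\delta$}
\STATE Set $\bx\leftarrow\bx'$.
\ELSE
\STATE For an orthonormal basis $\bb_1,\ldots,\bb_{d-1}$ of $\be^\perp$, query all $\by_j=\bx-\frac\delta2\be+t\bb_j$.
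\STATE Set $\widehat\bv=t^{-1}\sum_j(f(\by_j)-f(\bx))\bb_j$ and $\bw=3\be+\widehat\bv$. Query $\bx''=\bx-\delta\bw/\norm{\bw}$.
\STATE If $f(\bx'')\le f(\bx)-\delta/5$, set $\bx\leftarrow\bx''$. Otherwise return $\bx$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:critical}]
A return with $\norm{\bg}\le\theta$ is valid. To justify the other return, suppose that $f(\bx')>f(\bx)-\sigma\delta$ and that $\bu$ is a witness at $\bx$. We show that the move to $\bx''$ is then accepted.

Since $\ip{\be}{\bu}>\theta$, we can write $\bu=\alpha\be+\alpha'\bv$, where $\bv\perp\be$ is a unit vector and $0\le\alpha'<\theta<\alpha\le1$. For $\bxi\in\partial_\delta f(\bx)$, put $\xi_e=\ip{\bxi}{\be}$ and $\xi_v=\ip{\bxi}{\bv}\in[-1,1]$. Considering the two signs of $\xi_v$ separately gives
\[
\alpha\xi_e>\theta-\alpha'\xi_v\ge\frac\theta2(1-\xi_v)\ge0.
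\]
As $2/\theta<3$, it follows that
\begin{equation}
1-\xi_v\le3\xi_e,\qquad\norm{\bxi-\bv}^2\le2(1-\xi_v)\le6\xi_e.
\label{eq:pinch}
\end{equation}
For every unit vector $\bb$, we deduce
\[
\ip{\bxi}{-\tfrac\delta2\be+t\bb}
\le t\ip{\bv}{\bb}+t\sqrt{6\xi_e}-\tfrac\delta2\xi_e
\le t\ip{\bv}{\bb}+\frac{3t^2}\delta.
\]
The segments $[\bx,\by_j]$ and $[\by_j,\bx']$ lie in $\BB_\delta(\bx)$. Lebourg's theorem and the last estimate with $\bb=\pm\bb_j$ give
\[
f(\by_j)-f(\bx)\le t\ip{\bv}{\bb_j}+\frac{3t^2}\delta,\qquad
f(\bx')-f(\by_j)\le-t\ip{\bv}{\bb_j}+\frac{3t^2}\delta.
\]
Together with $f(\bx')>f(\bx)-\sigma\delta$, these imply
\[
|\ip{\widehat\bv-\bv}{\bb_j}|\le\frac{3t}\delta+\frac{\sigma\delta}t=\frac1{4\sqrt d}.
\]
Thus $\norm{\widehat\bv-\bv}\le1/4$ and $\norm{\bw}\le\sqrt{9+25/16}=13/4$. By \eqref{eq:pinch}, every $\bxi\in\partial_\delta f(\bx)$ satisfies $\ip{\bxi}{\bw}\ge3\xi_e+\xi_v-1/4\ge3/4$. Lebourg's theorem now gives $f(\bx'')\le f(\bx)-3\delta/13$, so the move is accepted.

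A move to $\bx'$ costs one call and lowers the value by at least $\delta/(256d)$. A move to $\bx''$ costs $d+1$ calls and lowers it by at least $\delta/5$. All moves together therefore cost at most $256d\Delta/\delta$ calls. The initial call and the last iteration add at most $d+2\le256d$.
\end{proof}

\subsection{A linear lower bound}

Constant answers do not work at this accuracy, because two equal values along the reported gradient would certify stationarity. We let the values increase slightly in that direction.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:critical}]
Fix a strictly increasing, $\frac12$-Lipschitz function $\psi:\RR\to(0,\Delta-\delta)$. Answer a query at $\bq$ with the germ of $\bx\mapsto\psi(\ip{\be_1}{\bq})+\ip{\be_1}{\bx-\bq}$. Run the algorithm for at most $d-2$ calls, and form $\widehat\bx$ and $Q=\{\bq_i\}$ as in Section~\ref{sec:resisting}. Put $c_i=\psi(\ip{\be_1}{\bq_i})$. Since $|Q|\le d-1$, some unit vector $\bv$ is orthogonal to $\be_1$ and to all differences of points of $Q$. Let
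\[
\bu=\vartheta\be_1+\sqrt{1-\vartheta^2}\,\bv.
\]

We first check \eqref{eq:strict} for $\vartheta=1/\sqrt2$. If $\bw=\bq_i-\bq_j\ne\zero$, the substitution $\lambda=\sqrt2\mu$ in \eqref{eq:h} gives
\[
h(\bw)=\min_{\mu\ge0}\Bigl\{\sqrt{\norm{\bw+\mu\be_1}^2+\mu^2}-\mu\Bigr\}\ge0,
\]
with equality only when $\bw$ is a negative multiple of $\be_1$. Let $w_1=\ip{\be_1}{\bw}$. If $w_1<0$, then $c_i-c_j<0\le h(\bw)$. If $w_1=0$, then $c_i-c_j=0<h(\bw)$. If $w_1>0$, then $c_i-c_j\le w_1/2<w_1\le h(\bw)$.

By continuity, these finitely many strict inequalities persist for some $\vartheta>1/\sqrt2$. Apply Lemma~\ref{lem:extension} with this $\vartheta$ and $\bg=\be_1$, and put $f=\max\{F,F(\bx_0)-\Delta\}$. The truncation level is below $-\delta$, while $F>0$ on $Q$. Hence $f=F$ near $Q$ and on a neighborhood of $\BB_\delta(\widehat\bx)$. The objective is admissible, reproduces all answers, and has the witness $\bu$ at $\widehat\bx$. Thus $d-2$ calls do not suffice.
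\end{proof}

\section{Conclusions and discussion}
\label{sec:discussion}

Under \eqref{eq:gap}, the deterministic complexity of Goldstein stationarity is determined, up to polynomial factors, by how efficiently pairs of points can approximate directions. In the Euclidean case, this gives closed formulas at every accuracy.

\subsection{Information and adaptivity}

One subgradient per iterate is, up to polynomial factors, as useful as complete local information at every query. Its only role in the Euclidean algorithm of Section~\ref{sec:upper} is to shrink the ball containing the witnesses from radius $1$ to radius $\sqrt{1-\theta^2}$. The complexity stops being exponential when this radius reaches $\theta$. With values alone, it stays exponential for every fixed $\theta<1$.

Little adaptivity is needed to approach the optimal base. The queries in one iteration of Algorithm~\ref{alg:linearize} can be made in parallel. If the Euclidean pattern is built with a fixed margin $\gamma\in(0,\theta)$ in place of $\theta/d$, the method runs in $O(\Gamma\gamma^{-6})$ rounds, independently of $d$. The base of its query bound then exceeds the optimal one by the factor $(1-\gamma/\theta)^{-1/2}$.

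\subsection{Remaining questions}

The polynomial factors have not been optimized. In particular, the results do not give the sharp dependence on $\Gamma$, and in fixed dimension they locate the exponent of $1/\epsilon$ only up to an absolute additive constant. The lower bounds do not cover the range $\delta\epsilon<\Delta\le\delta\min\{L,2\epsilon\}$, in which the gap is within a factor of two of making the problem trivial. For the maximum norm, the base at integer values of $L/\epsilon$ is not determined.

Finally, the copies in Algorithm~\ref{alg:linearize} can be exponentially small in $\eta^{-3}$, so the method relies on very accurate values. It would be interesting to know whether the same bases are attainable when the values carry inverse-polynomial errors.

\end{document}
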